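\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\ini}{\operatorname{in}}
\newcommand{\eps}{\varepsilon}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[Thm]{Example}

\begin{document}

\title{A Relative Hilbert Theorem for\\ Biquadratic and Quartic Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hilbert's theorem of 1888 says when all positive semi-definite (PSD) forms of a given format are sums of squares. We ask a relative question: when can all positive definite forms of one format be certified, through fixed substitutions, by squares and PSD forms of a second format? We answer it completely when the first format is quartic or biquadratic and the second has any number of groups of variables and any even degrees. Outside the sum of squares cases, the answer is a packing condition with two bins. The same condition decides whether the first moment cone has a lift over copies of the second and semidefinite cones. For $m\ge n\ge3$, it shows that the reduction of Cui, Qi and Xu from $m\times n$ biquadratic forms to forms in $m+n-1$ variables cannot be improved, in any degree. It also shows that $m\times n$ biquadratic forms reduce to $m'\times n'$ ones, with $m'\ge n'$, exactly when $n'\ge n$ and either $m'\ge m$ or $m'+n'\ge m+2n-1$. Finally, if a format contains a PSD form that is not a sum of squares, then its PSD cone has no lift over semidefinite cones of any size and semialgebraic cones of smaller dimension.
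\end{abstract}

\section{Introduction}

Hilbert \cite{Hi88} found in 1888 that all positive semi-definite (PSD) forms of degree $2d$ in $n$ variables are sums of squares (SOS) exactly when $n\le2$, $d=1$ or $(n,2d)=(3,4)$. For $m\times n$ biquadratic forms
\[
f(x,y)=\sum_{i,j=1}^m\sum_{k,l=1}^n a_{ijkl}\,x_ix_jy_ky_l,\qquad m\ge n\ge2,
\]
Calder\'on \cite{Ca73} proved that PSD implies SOS if $n=2$, and Choi \cite{Ch75} found a PSD but not SOS (PNS) form with $m=n=3$. Choi, Lam and Reznick \cite{CLR80} settled the question for any number of groups of variables and any degrees. We call such a choice of groups and degrees a \emph{format}.

Cui, Qi and Xu \cite{CQX25} recently compared two formats. They identified $x_m$ with $y_n$, which turns $f$ into a tripartite quartic form in $m+n-1$ variables, and showed that this changes neither the PSD nor the SOS property. For $m=n=2$ they could then apply Hilbert's theorem. For $n\ge3$ there is no SOS theorem to apply, but their substitution still converts one positivity problem into another. Could a nonlinear substitution, or several of them, save a second variable? More generally, which formats can express the positivity of which others, if squares are free? Hilbert's problem is the case where only squares are available.

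This is a question about lifts of convex cones \cite{GPT13}, and two kinds of obstruction to lifts are known. Scheiderer \cite{Sc18} proved that the cone of PSD forms has no semidefinite lift outside Hilbert's cases, which disproved a conjecture of Helton and Nie \cite{HN09}. Fawzi \cite{Fa21} did the same for separable states, and Bodirsky, Kummer and Thom \cite{BKT22} for copositive matrices. These results allow semidefinite factors only. Fawzi \cite{Fa19}, Averkov \cite{Av19} and Saunderson \cite{Sa20} excluded lifts over products of cones with short chains of faces. Their arguments do not apply once large semidefinite factors are allowed. Our question needs both kinds of factor at once.

In Section~\ref{sec2} we state the main theorem. It determines all formats to which quartic or biquadratic forms reduce. For $m\ge n\ge3$, the number $m+n-1$ of \cite{CQX25} turns out to be optimal in every degree. There are also unexpected reductions: $7\times3$ biquadratic forms reduce to $6\times6$ ones, although $8\times3$ forms do not.

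In Section~\ref{sec3} we construct the reductions, and in Section~\ref{sec4} we prove that there are no others. That proof uses the factorization theorem of \cite{GPT13} and Scheiderer's idea of rescaling at a general point \cite{Sc18}. We rescale an \emph{extremal} PNS form, which forces a single term of the certificate to carry the whole form. We then show that a group of variables of degree two would split a square off this form, unless the group is in a special position.

In Section~\ref{sec5} we treat formats of any degree that contain a PNS form. The number of variables left after dehomogenization can never be lowered. If it is kept, a reduction exists only when one can be obtained by regrouping these variables, as in \cite{CQX25}. We also find, up to constant factors, how many variables are needed to lower the degree of ordinary forms, and we show that no finite list of additional semialgebraic cones repairs the Helton--Nie conjecture. Section~\ref{sec6} contains open questions.

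\section{Reductions between Formats}\label{sec2}

A format is a list $T=(n_1,\dots,n_k;2d_1,\dots,2d_k)$ with $n_l\ge2$ and $d_l\ge1$. Let $H_T$ be the space of polynomials on $X_T=\R^{n_1}\times\dots\times\R^{n_k}$ that are homogeneous of degree $2d_l$ in the $l$th group of variables. Group $l$ is \emph{quadratic} if $d_l=1$. Thus $(n;4)$ is the quartic format and $(m,n;2,2)$ is the biquadratic format. A form is \emph{positive definite} if it is positive wherever all groups are nonzero.

Let $P_T\subset H_T$ be the cone of PSD forms. Its dual is the \emph{moment cone} $M_T$, which consists of the finite sums of evaluations $\ev_q$, $q\in X_T$. Put
\[
N_T=\sum_{l=1}^k(n_l-1).
\]
By setting the last variable of each group equal to $1$, we also regard $H_T$ as the space of polynomials in $N_T$ \emph{affine variables} of degree at most $2d_l$ in group $l$.

A cone has a \emph{lift} over $K_1\times\dots\times K_s$ if it is a linear image of $\LL\cap(K_1\times\dots\times K_s)$ for some linear subspace $\LL$. A \emph{semidefinite cone} is the cone of real PSD matrices of some size. For two formats $S$ and $T$, consider the following properties.

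\begin{itemize}
\item[(L)] $M_S$ has a lift over a finite product of copies of $M_T$ and semidefinite cones.
\item[(C)] There are maps $p^1,\dots,p^s$ from the cube $[-1,1]^{N_S}$ to $X_T$, and a finite-dimensional space $U$ of functions on the cube, such that every positive definite $f\in H_S$ can be written on the cube as
\begin{equation}\label{cert}
f=\sum_{i=1}^sF_i\circ p^i+\sum_j\varphi_j^2
\end{equation}
with $F_i\in P_T$ and $\varphi_j\in U$.
\end{itemize}

In (C), the maps and the space $U$ do not depend on $f$, but they need not even be continuous. Working on a cube loses nothing. Indeed, if we apply \eqref{cert} after each permutation of the variables within the groups of $S$, we certify that $f$ is PSD everywhere.

We say that $S$ \emph{reduces to} $T$ if (L) or (C) holds. Every reduction constructed below has both properties. If all PSD forms of format $S$ are SOS, then $S$ reduces to every format. The following theorem covers all other formats of total degree four.

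\begin{Thm}\label{main}
Let either $S=(m,n;2,2)$ with $m,n\ge3$ and $(b_1,b_2)=(m-1,n-1)$, or $S=(n;4)$ with $n\ge4$ and $(b_1,b_2)=(0,0)$. Let $T=(n_1,\dots,n_k;2d_1,\dots,2d_k)$ be any format, and put
\[
e=N_T-N_S,\qquad \omega_l=\max\{n_l-1-e,\,0\}.
\]
Then the following statements are equivalent.
\begin{enumerate}
\item[(i)] Property {\rm(L)} holds.
\item[(ii)] Property {\rm(C)} holds.
\item[(iii)] Property {\rm(C)} holds with a single map, which is affine, and with $\dim U=1$.
\item[(iv)] We have $e\ge0$, and the quadratic groups of $T$ can be divided into two possibly empty sets $I_1,I_2$ such that
\[
\sum_{l\in I_1}\omega_l\le b_1,\qquad \sum_{l\in I_2}\omega_l\le b_2.
\]
\end{enumerate}
\end{Thm}

The weight $\omega_l$ is the number of affine variables of $S$ for which the other groups of $T$ have no room. The theorem is proved in the next two sections. Here are its principal cases.

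\begin{Cor}\label{cases}
Let $m\ge n\ge3$, $m',n'\ge2$ and $d\ge2$.
\begin{enumerate}
\item[(a)] $(m,n;2,2)$ reduces to $(n';2d)$ if and only if $n'\ge m+n-1$.
\item[(b)] $(m,n;2,2)$ reduces to $(m',n';2,2d)$, the format of symmetric $m'\times m'$ matrices of forms of degree $2d$ in $n'$ variables, if and only if $n'\ge n$ and $m'+n'\ge m+n$.
\item[(c)] If $m'\ge n'$, then $(m,n;2,2)$ reduces to $(m',n';2,2)$ if and only if $n'\ge n$ and either $m'\ge m$ or $m'+n'\ge m+2n-1$.
\item[(d)] If $n\ge4$, then $(n;4)$ reduces to $(n';2d)$ if and only if $n'\ge n$, and to $(m',n';2,2)$ if and only if $\min\{m',n'\}\ge n$.
\end{enumerate}
\end{Cor}

\begin{proof}
In (a) there is no quadratic group, so the condition is $e\ge0$. In (b), $e=m'+n'-m-n$, and the one weight $\max\{m+n-1-n',0\}$ must be at most $m-1$.

In (c) the weights are $\omega_1=\max\{m+n-1-n',0\}$ and $\omega_2=\max\{m+n-1-m',0\}$, with $\omega_1\ge\omega_2$. They can be packed exactly when $\omega_1\le m-1$ and either $\omega_2\le n-1$ or $\omega_1+\omega_2\le m-1$. This is the stated condition, and it implies $e\ge0$.

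In (d) the first condition is $e\ge0$. For the second, the weights $\max\{n-n',0\}$ and $\max\{n-m',0\}$ must vanish.
\end{proof}

\begin{example}
The smallest case of (c) with $m'<m$ reduces $7\times3$ forms to $6\times6$ forms. Write the two new groups as $(\xi,\eta)$ and $(\xi',\eta')$, with $\xi,\eta,\xi',\eta'\in\R^3$, and put
\[
Y=\begin{bmatrix}\xi\,\eta'^{\top}\\ \xi'\eta^{\top}\\ \eta_3\,\eta'^{\top}\end{bmatrix}\in\R^{7\times3},
\qquad Q=\|\eta\times\eta'\|^2 .
\]
The matrix $Y$ is bilinear in the two groups and has rank at most one where $Q=0$. For $\eta=\eta'=y$ with $y_3=1$, it equals $xy^\top$ with $x=(\xi,\xi',1)$. Write $f(x,y)=\Phi(xy^\top)$ with a quadratic form $\Phi$. Then $f$ is PSD if and only if the $6\times6$ form $\Phi(Y)$ is nonnegative on the zero set of the PSD $6\times6$ form $Q$. The last row of $Y$ is the identification $x_7=y_3$ of \cite{CQX25}.
\end{example}

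\section{Construction of the Reductions}\label{sec3}

If all groups of $q\in X_T$ are nonzero, let $[q]$ be its image in the product of real projective spaces $\mathbb P^{n_1-1}\times\dots\times\mathbb P^{n_k-1}$. From now on, $N=N_S$.

\begin{Lem}\label{embed}
Let $S$ and $T$ be formats, and let $p:\R^N\to X_T$ be a polynomial map whose groups are nowhere zero. Suppose that
\begin{enumerate}
\item[(a)] every $f\in H_S$ equals $F\circ p$ for some $F\in H_T$;
\item[(b)] the closure of $\{[p(u)]:u\in\R^N\}$ is the zero set of some $Q\in P_T$.
\end{enumerate}
Then {\rm(L)} holds, and {\rm(C)} holds with the single map $p$ and $\dim U=1$.
\end{Lem}

\begin{proof}
Choose a linear map $\Lambda:H_S\to H_T$ with $(\Lambda f)\circ p=f$. If $f$ is PSD, then $\Lambda f\ge0$ on the zero set of $Q$, by (b). Therefore the cone
\[
M'=\{\mu\circ\Lambda:\ \mu\in M_T,\ \mu(Q)=0\}
\]
lies in $M_S$. It contains $\ev_{p(u)}\circ\Lambda=\ev_u$ for every $u\in\R^N$. Hence $M_S$ is the sum of the images of $M'$ under the permutations of the variables within the groups of $S$. This proves (L).

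Put $G(q)=\prod_l\|q_l\|^{2d_l}$, and let $\kappa$ exceed the maximum of $G\circ p$ on the cube. If $f$ is positive definite, then $f-\delta\ge0$ on $\R^N$ for some $\delta>0$. On the product of the unit spheres, $\Lambda(f-\delta)+\delta G/\kappa$ is positive wherever $Q=0$. By compactness,
\[
F=\Lambda(f-\delta)+\delta G/\kappa+\lambda Q
\]
is PSD for large $\lambda$. On the cube we have $f=F\circ p+\delta\varphi^2$, where $\varphi=\sqrt{1-(G\circ p)/\kappa}$ does not depend on $f$.
\end{proof}

The next lemma is a set-theoretic version of known results on closures of linear spaces in products of projective spaces \cite{AB16,Li18}. We give a direct proof over $\R$.

\begin{Lem}\label{closure}
Let $A_l:\R^r\to\R^{n_l}$ be nonzero linear maps and let $q_l\in\R^{n_l}$ be nonzero, for $l=1,\dots,k$. Suppose that every multilinear form that vanishes at all points $(A_1v,\dots,A_kv)$ also vanishes at $(q_1,\dots,q_k)$. Then there is a sequence $v_\nu$ such that $A_lv_\nu\ne0$ and $[A_lv_\nu]\to[q_l]$ for every $l$.
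\end{Lem}

\begin{proof}
We use induction on $k$; for $k=0$ there is nothing to prove. Let a bar denote the class in the quotient of $\bigoplus_l\R^{n_l}$ by the image of $(A_1,\dots,A_k)$. The classes $\overline{A_lv}$ add up to zero, so their exterior product vanishes. This product is multilinear, so $\bar q_1\wedge\dots\wedge\bar q_k=0$ as well. Thus there are a vector $v$ and numbers $\lambda_l$, not all zero, with $A_lv=\lambda_lq_l$ for all $l$.

Let $J=\{l:\lambda_l=0\}$. The groups in $J$ inherit the hypothesis, because a multilinear form in these groups can be multiplied by linear forms that are nonzero at $q_l$, $l\notin J$. Let $v_\nu$ be a sequence for $J$. For large $\nu$, the sequence $v_\nu+\nu(1+\|v_\nu\|)v$ works for all $l$.
\end{proof}

\begin{Prop}\label{suff}
In Theorem~\ref{main}, statement (iv) implies (i) and (iii).
\end{Prop}

\begin{proof}
Write the affine variables of $T$ as $\xi=(\xi_1,\dots,\xi_k)$ with $\xi_l\in\R^{n_l-1}$. Choose $e\times(n_l-1)$ matrices $\rho_l$ such that each $\rho_l$, and also $[\rho_1\ \cdots\ \rho_k]$, has maximal rank. The space
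\[
L=\{\xi:\ \rho_1\xi_1+\dots+\rho_k\xi_k=0\}
\]
has dimension $N$. It contains the direct sum of the spaces $\ker\rho_l$, and $\dim\ker\rho_l=\omega_l$.

In the biquadratic case, let $E_1,E_2\subset\R^N$ be the spaces of the affine $x$-variables and $y$-variables. In the quartic case, let $E_1=E_2=0$. By (iv), there is an isomorphism $\pi=(\pi_1,\dots,\pi_k):\R^N\to L$ such that $\ker\rho_l\subset\pi(E_j)$ for $l\in I_j$. We check that the affine map with groups $p_l(u)=(\pi_lu,1)$ satisfies Lemma~\ref{embed}.

(a) Every monomial in $H_S$ is a product of two polynomials $g$ of degree at most two whose quadratic parts vanish on $E_1$ and on $E_2$. Write such a $g$ as $\tilde g\circ\pi$ with $\deg\tilde g\le2$. Let $l$ be a quadratic group. The terms of $\tilde g$ of degree two in $\xi_l$ make up a quadratic form that vanishes on $\ker\rho_l$. This form is therefore $\beta(\xi_l,\rho_l\xi_l)$ for some bilinear form $\beta$. Replace it by
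\[
-\sum_{j\ne l}\beta(\xi_l,\rho_j\xi_j).
\]
This does not change $\tilde g$ on $L$, and it creates only products of variables from different groups. After doing so for each quadratic group, $\tilde g$ has degree at most $d_l$ in every group $l$. A product of two such polynomials lies in $H_T$.

(b) Let $\beta_1,\dots,\beta_t$ be a basis of the multilinear forms that vanish on $p(\R^N)$, and put
\[
Q(q)=\prod_l\|q_l\|^{2d_l-2}\,\sum_{j}\beta_j(q)^2 .
\]
Apply Lemma~\ref{closure} to $A_l(u,\tau)=(\pi_lu,\tau)$, and perturb the sequence so that $\tau\ne0$. It follows that every zero $[q]$ of $Q$ is a limit of points $[p(u)]$. The converse is clear.
\end{proof}

\section{Obstructions from Extremal PNS Polynomials}\label{sec4}

In this section $S$ is any format that contains a PNS form, and $H=H_S$. Let $\E$ be the set of PNS forms that span extreme rays of $P_S$. It is nonempty, since $P_S$ is generated by its extreme rays. Translations and dilations of $\R^N$ come from invertible linear changes within the groups, so they preserve $H$ and positive definiteness.

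\begin{Lem}\label{extreme}
(a) If $f\in\E$ and a polynomial $g$ satisfies $0\le g\le f$ on $\R^N$, then $g$ is a scalar multiple of $f$. In particular, $g$ is not a nonzero square.

(b) The set $\E$ is not contained in a finite union of linear hyperplanes of $H$.
\end{Lem}

\begin{proof}
(a) The inequalities bound the degree of $g$ in each group. So $g$ and $f-g$ lie in $P_S$.

(b) Fix $f\in\E$ and $x^0\in X_S$ with $f(x^0)=1$. Let $A$ be a tuple of square matrices, one for each group. If they are invertible, then $f\circ A\in\E$. If each maps into the line through the corresponding group of $x^0$, then $f\circ A$ is a product of powers of arbitrary linear forms, one in each group. Such products span $H$. Hence $\ell(f\circ A)$ is a nonzero polynomial in $A$ for every nonzero linear functional $\ell$. Finitely many such polynomials are simultaneously nonzero at some invertible tuple.
\end{proof}

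Let $\Omega$ be an open ball centered at the origin. The \emph{initial form} of a nonzero analytic function on $\Omega$ is the lowest homogeneous part of its Taylor series at $0$, and the degree of this form is the \emph{order} of the function. For a finite-dimensional space $V$ of such functions, let $\ini V$ be the span of their initial forms. The initial forms of a given degree, together with $0$, already form a linear space.

\begin{Lem}\label{zoom}
We have $\dim\ini V=\dim V$. Suppose that $v_\nu\in V$, $\eps_\nu\downarrow0$, and the functions $v_\nu(\eps_\nu u)$ are uniformly bounded for $\|u\|\le1$. Then a subsequence of these functions converges, uniformly on compact sets, to a polynomial in $\ini V$.
\end{Lem}

\begin{proof}
Choose a basis $\phi_j$ of $V$ adapted to the filtration by order, and let $o_j$ be the order of $\phi_j$. The initial forms of the $\phi_j$ are a basis of $\ini V$. The functions $\eps^{-o_j}\phi_j(\eps u)$ converge to them as $\eps\to0$, uniformly on compact sets. Hence the coefficients of $v_\nu(\eps_\nu u)$ with respect to these rescaled functions are bounded, and converge along a subsequence.
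\end{proof}

A \emph{term} is a cone $C$ of nonnegative analytic functions on $\Omega\subset\R^N$ whose span has finite dimension. A \emph{limit} of $C$ is a limit, uniform on compact sets, of functions $v_\nu(\eps_\nu u)$ with $v_\nu\in C$ and $\eps_\nu\downarrow0$. We call $C$ \emph{negligible} if its limits that belong to $\E$ all lie in one linear hyperplane of $H$.

\begin{Prop}\label{one}
Let $C_1,\dots,C_s$ be terms, and let $U$ be a finite-dimensional space of analytic functions on $\Omega$. Suppose that every positive definite $f\in H$ equals $\sum_iv_i+\sum_j\varphi_j^2$ on $\Omega$, with $v_i\in C_i$ and $\varphi_j\in U$. Then some $C_i$ is not negligible.
\end{Prop}

\begin{proof}
By diagonalizing a Gram matrix, we may always use $\dim U$ squares. Fix a positive definite $\theta\in H$, and let $f\in\E$. Apply the hypothesis to $f(\nu u)+\theta(\nu u)/\nu$, and then replace $u$ by $u/\nu$. This gives
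\[
f(u)+\theta(u)/\nu=\sum_iv_{i,\nu}(u/\nu)+\sum_j\varphi_{j,\nu}(u/\nu)^2,\qquad u\in\nu\Omega .
\]
All summands are nonnegative, so they are uniformly bounded on the unit ball. By Lemma~\ref{zoom}, we can pass to the limit along a subsequence. We obtain $f=\sum_ig_i+\sum_jh_j^2$, where the $h_j$ are polynomials and each $g_i$ is a nonnegative polynomial limit of $C_i$.

By Lemma~\ref{extreme}(a), all $h_j$ vanish and some $g_i$ is a positive multiple of $f$. Thus every $f\in\E$ is a limit of some $C_i$. The conclusion follows from Lemma~\ref{extreme}(b).
\end{proof}

We now describe two cases in which a term is negligible.

\subsection{Case I: Missing Initial Forms}

\begin{Lem}\label{caseI}
Let $V$ be a finite-dimensional space of analytic functions on $\Omega$ that contains a term which is not negligible. Then $H\subset\ini V$. In particular, $\dim V\ge\dim H$, and for each nonzero $w\in\R^N$ there is $v\in V$ with $v(0)=0$ and $\partial_wv(0)\ne0$.
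\end{Lem}

\begin{proof}
All limits of the term lie in $\ini V$ by Lemma~\ref{zoom}, so $H\cap\ini V$ cannot be a proper subspace of $H$. The last assertion holds because $H$ contains all linear forms on $\R^N$.
\end{proof}

\subsection{Case II: A Quadratic Direction}

Call $w\in\R^N$ \emph{full} if its component in every group of $S$ is nonzero. A function $\Gamma(u,u')$ is a \emph{PSD kernel} on a set if all matrices $(\Gamma(u_i,u_j))$ with $u_i$ in that set are symmetric and PSD.

\begin{Lem}\label{caseII}
Let $\gamma$ be an analytic map of constant rank on $\Omega$ such that $\ker d\gamma(0)$ contains a full vector $w$. Let $\mathcal V$ be a finite-dimensional space of analytic functions on $\Omega\times\Omega$. Suppose that every member of a term $C$ has the form $\Gamma(u,u)$, where $\Gamma\in\mathcal V$ is a PSD kernel on each fiber of $\gamma$. Then $C$ is negligible.
\end{Lem}

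\begin{proof}
Let $2D$ be the total degree of $S$, and let $\ell(f)$ be the value at $w$ of the part of degree $2D$ of $f\in H$. Since $w$ is full, $\ell\ne0$. Let $f\in\E$ be the limit of $\Gamma_\nu(\eps_\nu u,\eps_\nu u)$, with $\Gamma_\nu$ as in the statement. We show that $\ell(f)=0$.

Write $u=t+zw$ with $t\perp w$ and $z\in\R$. By the constant rank theorem, there is an analytic map $\chi$ near $0$ such that $\chi(0)=0$, $d\chi(0)$ is the identity, and $\gamma(\chi(t+zw))$ does not depend on $z$. The functions
\[
\tilde\Gamma_\nu(t,z,z')=\Gamma_\nu\bigl(\chi(t+zw),\chi(t+z'w)\bigr)
\]
lie in a fixed finite-dimensional space of analytic functions near $0$. For each $t$, they are PSD kernels in $(z,z')$.

Since $\chi(\eps u)/\eps\to u$, we have $\tilde\Gamma_\nu(\eps_\nu t,\eps_\nu z,\eps_\nu z)\to f(t+zw)$ uniformly on compact sets. By the Cauchy--Schwarz inequality, $\tilde\Gamma_\nu(\eps_\nu t,\eps_\nu z,\eps_\nu z')$ is then uniformly bounded on the unit ball. By Lemma~\ref{zoom}, a subsequence converges to a polynomial $\sum_{i,j}G_{ij}(t)z^iz'^j$, which is again a PSD kernel for each $t$. So the polynomial matrix $G(t)$ is PSD for all $t$, and
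\[
f(t+zw)=\sum_{i,j}G_{ij}(t)z^{i+j}.
\]

Let $h$ be the largest index with $G_{hh}\not\equiv0$. All later rows and columns of $G$ vanish, so $G_{hh}(t)$ is the leading coefficient of $f(t+zw)$ as a polynomial in $z$. Suppose that $\ell(f)\ne0$. Then this leading coefficient is the constant $\ell(f)$, which is therefore positive. The Cauchy--Schwarz inequality for $G(t)$ gives
\[
\frac1{\ell(f)}\Bigl(\sum_jG_{hj}(t)z^j\Bigr)^2\le f(t+zw).
\]
The left side is the square of a nonzero polynomial. This contradicts Lemma~\ref{extreme}(a).
\end{proof}

\subsection{Proof of the Main Theorem}

We use three standard facts \cite{BCR98}. A semialgebraic surjection has a semialgebraic section. A semialgebraic map on an open set is analytic on a dense open subset. Semialgebraic images and closures do not increase dimension.

The following lemma is the factorization theorem of \cite{GPT13}, with semialgebraic choices as in \cite{Fa21}. The dual $K'^*$ of a face $K'$ is taken with respect to the span of $K'$.

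\begin{Lem}\label{factor}
Suppose that $M_S$ (resp.\ $P_S$) has a lift over a product of closed convex semialgebraic cones $K_i$. Then there are faces $K_i'$ of $K_i$ and semialgebraic maps $B_i$ from $\R^N$ to $K_i'$ (resp.\ $K_i'^*$) such that every $f\in P_S$ satisfies
\[
f(u)=\sum_i\langle A_i,B_i(u)\rangle,\qquad u\in\R^N,
\]
for some $A_i$ in $K_i'^*$ (resp.\ $K_i'$). If $K_i$ is a semidefinite cone, then the $i$th summand is a sum of squares from a fixed finite-dimensional space of semialgebraic functions.
\end{Lem}

\begin{proof}
Let the lift be $\Pi(\LL\cap\prod K_i)$. The smallest face of $\prod K_i$ that contains $\LL\cap\prod K_i$ is a product $K'=\prod K_i'$, and $\LL$ meets its relative interior. Hence every linear functional that is nonnegative on $\LL\cap K'$ agrees there with a member of $\prod K_i'^*$.

For $M_S$, apply this to the functional $\langle f,\Pi(\cdot)\rangle$ to obtain $(A_i)$, and let $(B_i(u))\in\LL\cap K'$ be a preimage of $\ev_u$. For $P_S$, apply it to $\ev_u\circ\Pi$ to obtain $(B_i(u))$, and let $(A_i)\in\LL\cap K'$ be a preimage of $f$. In both cases the conditions on $(B_i(u))$ are semialgebraic, so the choice can be made semialgebraic.

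A face of a semidefinite cone is isomorphic to a semidefinite cone, and for PSD matrices we have $\langle A,B(u)\rangle=\|A^{1/2}B(u)^{1/2}\|_F^2$. This proves the last assertion.
\end{proof}

\begin{Prop}\label{germ}
Suppose that $S$ contains a PNS form and reduces to $T$. Then there is an analytic map $\psi=(\psi_1,\dots,\psi_k)$ from a ball about $0\in\R^N$ to $\bigoplus_l\R^{n_l-1}$, with $\psi(0)=0$ and differential $\pi=(\pi_1,\dots,\pi_k)$ at $0$, such that
\begin{enumerate}
\item[(a)] $H_S\subset\ini V$, where $V=\{F\circ\psi:F\in H_T\}$;
\item[(b)] $\pi$ is injective;
\item[(c)] if group $l$ is quadratic, then $W_l=\bigcap_{j\ne l}\ker\pi_j$ contains no full vector.
\end{enumerate}
\end{Prop}

\begin{proof}
Call $Z\subset X_T$ \emph{admissible} if it is closed under scaling any group, and under addition in any quadratic group while the other groups are fixed. We first show that \eqref{cert} holds on the cube for all positive definite $f$, with the following changes. The maps $p^i$ and the functions in $U$ are semialgebraic, each $p^i$ takes values in a fixed admissible set $Z_i$, and $F_i\in H_T$ is only required to be nonnegative on $Z_i$.

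Assume (C), and fix a basis of $U$. Each positive definite $f$ gives a polynomial equation
\[
f(u)=\sum_iF_i(q^i)+y^\top Ay
\]
in the unknowns $(u,q^1,\dots,q^s,y)$, where $A$ is PSD. The common solutions of all these equations form a real algebraic set whose projection contains the cube. A semialgebraic section over the cube gives the new maps and the new space $U$, with $Z_i=X_T$.

Assume (L), and apply Lemma~\ref{factor}. Let $K'$ be the face chosen in a factor $M_T$, and let $Z=\{q:\ev_q\in K'\}$. This set is admissible. Indeed, $K'$ is a face, and in a quadratic group, with the others fixed,
\[
\ev_{a+b}+\ev_{a-b}=2\ev_a+2\ev_b .
\]
By Carath\'eodory's theorem, $B(u)\in K'$ is a sum of $\dim H_T$ evaluations. The points can be chosen semialgebraically in $u$, and they lie in $Z$. A member of $K'^*$ is given by a form in $H_T$ that is nonnegative on $Z$. This proves the claim.

Next, choose a ball in the cube on which all the maps and functions are analytic. Discard each $p^i$ that has an identically zero group there. Shrink the ball so that every group of every remaining $p^i$ has a coordinate without zeros, and so that all maps $u\mapsto([p^i_j(u)])_{j\ne l}$ have constant rank. Translate its center to the origin and call it $\Omega$. By Proposition~\ref{one}, for one of the pairs $(p,Z)=(p^i,Z_i)$ the term
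\[
C=\{F\circ p:\ F\in H_T,\ F\ge0\text{ on }Z\}
\]
is not negligible.

After a linear change within each group of $T$, we have $p_l=c_l\cdot(\psi_l,1)$, where $c_l$ has no zeros and $\psi_l(0)=0$. Thus $F\circ p=c^2\cdot(F\circ\psi)$ with $c=\prod_lc_l^{d_l}$. Since $\ini(c^2V)=\ini V$, Lemma~\ref{caseI} gives (a). If $\pi w=0$, then every $v\in c^2V$ with $v(0)=0$ has $\partial_wv(0)=0$. So the same lemma gives (b).

For (c), put $\gamma=(\psi_j)_{j\ne l}$ and $a(u)=c(u)\cdot(\psi_l(u),1)$. Regard $F$ as a quadratic form in group $l$, with a symmetric matrix $A_F$ that depends on the affine variables of the other groups. Let
\[
\Gamma_F(u,u')=a(u)^\top A_F(\gamma(u))\,a(u').
\]
Then $\Gamma_F$ is linear in $F$, and $\Gamma_F(u,u)=F(p(u))$. Suppose that $F\ge0$ on $Z$ and that $u_1,\dots,u_r$ lie in one fiber of $\gamma$. Then $\sum_{i,j}\lambda_i\lambda_j\Gamma_F(u_i,u_j)$ is the value of $F$ at the point whose $l$th group is $\sum_i\lambda_ia(u_i)$ and whose other groups are $(\psi_j(u_1),1)$. This point lies in $Z$ by admissibility. So $\Gamma_F$ is a PSD kernel on each fiber. Since $\ker d\gamma(0)=W_l$, Lemma~\ref{caseII} gives (c).
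\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Proposition~\ref{suff}, (iv) implies (i) and (iii). Clearly (iii) implies (ii).

Assume (i) or (ii). The format $S$ contains a PNS form by \cite{Ch75} or \cite{Hi88}, so Proposition~\ref{germ} applies. Since $\pi$ is injective, $e\ge0$. Moreover,
\[
\dim W_l\ge N-\sum_{j\ne l}(n_j-1)=n_l-1-e,
\]
so $\dim W_l\ge\omega_l$. The sum of the $W_l$ is direct, because $\pi$ maps them injectively into different summands of $\bigoplus_l\R^{n_l-1}$.

Let $l$ be a quadratic group. In the quartic case every nonzero vector is full, so $W_l=0$ and $\omega_l=0$. In the biquadratic case $W_l$ lies in the union of the $x$-space $E_1$ and the $y$-space $E_2$, and hence in one of them. Assign $l$ to one set $I_j$ with $W_l\subset E_j$. Then $\sum_{l\in I_j}\omega_l\le\dim E_j=b_j$. This is (iv).
\end{proof}

\section{Polynomials of Higher Degree and Smaller Cones}\label{sec5}

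The construction of \cite{CQX25} dehomogenizes, regroups the variables and homogenizes again. When no affine variable is added, this is the only construction needed.

\begin{Thm}\label{regroup}
Suppose that the format $S$ contains a PNS form. If $N_T<N_S$, then $S$ does not reduce to $T$. If $N_T=N_S$, then $S$ reduces to $T$ if and only if $H_S\subset H_T$ after a permutation of the affine variables.
\end{Thm}

\begin{proof}
The first assertion is Proposition~\ref{germ}(b). If $H_S\subset H_T$ after a permutation, apply Lemma~\ref{embed} with $Q=0$.

Conversely, suppose that $N_T=N_S$ and that $S$ reduces to $T$. Then $\pi$ in Proposition~\ref{germ} is invertible. So the initial form of $F\circ\psi$ is the initial form of $F$ composed with $\pi$. As $H_T$ is spanned by monomials, we get $H_S\subset\{F\circ\pi:F\in H_T\}$. Hence every $f\in H_S$ has degree at most $2d_l$ on $W_l=\pi^{-1}(\R^{n_l-1})$.

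Let $J_l$ be the set of groups of $S$ to which $W_l$ has a nonzero projection. Choose $w\in W_l$ with nonzero components in all of them. Restricting a product of powers of linear forms to the line $\R w$, we see that the degrees of the groups in $J_l$ add up to at most $2d_l$. A nonzero term in the expansion of $\det\pi^{-1}$ matches the affine variables of $T$ with those of $S$, so that the variables of group $l$ are matched into groups in $J_l$. Under this matching, $H_S\subset H_T$.
\end{proof}

One can lower the degree by taking monomials as new variables. No other method is better by more than a constant factor.

\begin{Thm}\label{degree}
Fix $d\ge d'\ge2$ and put $h=\lceil d/d'\rceil$. As $n\to\infty$, the least total number of variables in a format of total degree $2d'$ to which $(n;2d)$ reduces is $\Theta(n^h)$.
\end{Thm}

\begin{proof}
Let $p(u)$ be the vector of the $\binom{n-1+h}{h}$ monomials of degree at most $h$. Every monomial of degree at most $2d$ is a product of $2d'$ of its entries. The closure of the points $[p(u)]$ is the real Veronese variety, which is defined by quadrics $\beta_j$. Lemma~\ref{embed}, with $Q=\|q\|^{2d'-4}\sum_j\beta_j^2$, gives the upper bound.

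Now let $n\ge4$, and suppose that $S=(n;2d)$ reduces to a format of total degree $2d'$ with $n'$ variables in all. Take $\psi$ and $V$ from Proposition~\ref{germ}. The span of $1$ and the components of $\psi$ has a basis with linearly independent initial forms. This basis has at most $n'$ elements, and at most $n^j$ of them have order $j$. The products of $2d'$ basis elements span a space that contains $V$.

Since $H_S\subset\ini V$, every polynomial of degree at most $2d$ is the Taylor polynomial of degree $2d$ of a member of $V$. Hence at least $\dim H_S\ge n^{2d}/(2d)!$ of the products have order at most $2d$. Among these, the number with all factors of order less than $h$ is $O(n^{2d'(h-1)})=O(n^{2d-2})$. The number with a factor of order at least $h$ is $O(n'n^{2d-h})$. Therefore $n'$ is at least a constant times $n^h$.
\end{proof}

Finally, we allow factors that have nothing to do with polynomials.

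\begin{Thm}\label{small}
Suppose that the format $S$ contains a PNS form. Then neither $P_S$ nor $M_S$ has a lift over a finite product of semidefinite cones and closed convex semialgebraic cones of dimension less than $\dim H_S$. For $P_S$, this remains true if cones $P_T$ with $N_T<N_S$ are also allowed as factors.
\end{Thm}

\begin{proof}
Suppose that there is such a lift, and apply Lemma~\ref{factor}. The semidefinite factors contribute sums of squares. A factor of dimension less than $\dim H_S$ contributes nonnegative functions from a space of dimension less than $\dim H_S$.

In a lift of $P_S$, consider a factor $P_T$ whose chosen face $K'$ is nonzero. Let $W$ be the span of $K'$, and let $G$ lie in the relative interior of $K'$. Let $Y\subset W^*$ be the closure of
\[
\{\ev_q/G(q):\ G(q)>0\}.
\]
For each $F\in W$, both $\lambda G+F$ and $\lambda G-F$ are PSD for large $\lambda$. So $Y$ is compact. It is semialgebraic of dimension at most $N_T$, and its members take the value $1$ at $G$. A form in $W$ belongs to $K'$ exactly when it is nonnegative on $Y$. Hence $Y$ generates $K'^*$.

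The contribution of this factor therefore splits into $\dim W$ nonnegative summands $c(u)\langle F,b(u)\rangle$, where $F\in K'$, and where $c\ge0$ and $b:\R^N\to Y$ are fixed semialgebraic maps.

Choose a ball on which all the functions are analytic and each $c$ is either identically zero or positive. Discard the zero summands, and translate the center to the origin. Since $\dim Y<N$, each $db(0)$ has a nonzero kernel vector $w$. A function $c\langle F,b\rangle$ with $F\in W$ that vanishes at $0$ has zero derivative there in the direction $w$. By Lemma~\ref{caseI}, all the terms are negligible. This contradicts Proposition~\ref{one}.
\end{proof}

For example, the $36$-dimensional cone of PSD $3\times3$ biquadratic forms has no lift over semidefinite cones and semialgebraic cones of dimension at most $35$. Taking $n\times n$ forms with $n$ large gives the following extension of Scheiderer's theorem.

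\begin{Cor}
For every family of closed convex semialgebraic cones of bounded dimension, some cone of PSD biquadratic forms has no lift over any finite product of semidefinite cones and members of the family.
\end{Cor}

\section{Conclusions and Open Questions}\label{sec6}

We have determined all formats to which quartic and biquadratic forms reduce, both for certificates of positive definiteness and for lifts of moment cones. Outside the SOS cases, arbitrary substitutions achieve no more than a single affine one, and the criterion is a packing of the quadratic groups into two bins. In particular, $m+n-1$ is the exact number of variables that ordinary forms need in order to express $m\times n$ biquadratic positivity when $m,n\ge3$.

Three questions remain. First, for lifts of the cone $P_S$ itself over copies of $P_T$, we have proved only the restrictions in Theorem~\ref{small}. Does the packing condition govern these lifts too? Second, does Theorem~\ref{small} hold for convex cones that are not semialgebraic? Third, what is the exact criterion for formats $S$ of total degree at least six when $N_T>N_S$? Theorem~\ref{degree} uses nonlinear substitutions to lower the degree, so the answer must take them into account.

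\begin{thebibliography}{99}

\bibitem{AB16} F. Ardila and A. Boocher, ``The closure of a linear space in a product of lines'', \emph{Journal of Algebraic Combinatorics} \textbf{43} (2016) 199--235.

\bibitem{Av19} G. Averkov, ``Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization'', \emph{SIAM Journal on Applied Algebra and Geometry} \textbf{3} (2019) 128--151.

\bibitem{BCR98} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, Berlin, 1998.

\bibitem{BKT22} M. Bodirsky, M. Kummer and A. Thom, ``Spectrahedral shadows and completely positive maps on real closed fields'', arXiv:2206.06312.

\bibitem{Ca73} A.P. Calder\'on, ``A note on biquadratic forms'', \emph{Linear Algebra and Its Applications} \textbf{7} (1973) 175--177.

\bibitem{Ch75} M.-D. Choi, ``Positive semidefinite biquadratic forms'', \emph{Linear Algebra and Its Applications} \textbf{12} (1975) 95--100.

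\bibitem{CLR80} M.-D. Choi, T.-Y. Lam and B. Reznick, ``Real zeros of positive semidefinite forms. I'', \emph{Mathematische Zeitschrift} \textbf{171} (1980) 1--26.

\bibitem{CQX25} C. Cui, L. Qi and Y. Xu, ``Positive semidefinite and sum of squares biquadratic polynomials'', \emph{Mathematics} \textbf{13} (2025) No.~2294; arXiv:2506.17260.

\bibitem{Fa19} H. Fawzi, ``On representing the positive semidefinite cone using the second-order cone'', \emph{Mathematical Programming} \textbf{175} (2019) 109--118.

\bibitem{Fa21} H. Fawzi, ``The set of separable states has no finite semidefinite representation except in dimension $3\times2$'', \emph{Communications in Mathematical Physics} \textbf{386} (2021) 1319--1335.

\bibitem{GPT13} J. Gouveia, P.A. Parrilo and R.R. Thomas, ``Lifts of convex sets and cone factorizations'', \emph{Mathematics of Operations Research} \textbf{38} (2013) 248--264.

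\bibitem{HN09} J.W. Helton and J. Nie, ``Sufficient and necessary conditions for semidefinite representability of convex hulls and sets'', \emph{SIAM Journal on Optimization} \textbf{20} (2009) 759--791.

\bibitem{Hi88} D. Hilbert, ``\"Uber die Darstellung definiter Formen als Summe von Formenquadraten'', \emph{Mathematische Annalen} \textbf{32} (1888) 342--350.

\bibitem{Li18} B. Li, ``Images of rational maps of projective spaces'', \emph{International Mathematics Research Notices} (2018) 4190--4228.

\bibitem{Sa20} J. Saunderson, ``Limitations on the expressive power of convex cones without long chains of faces'', \emph{SIAM Journal on Optimization} \textbf{30} (2020) 1033--1047.

\bibitem{Sc18} C. Scheiderer, ``Spectrahedral shadows'', \emph{SIAM Journal on Applied Algebra and Geometry} \textbf{2} (2018) 26--44.

\end{thebibliography}

\end{document}
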